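# Lebesgue Infinite Sums of Convex Functions: A Short Proof and a Correction of the Subdifferential Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hantoute, Jourani and Vicente-Pérez gave a formula for the $\varepsilon$-subdifferential of the Lebesgue sum $f$ of an arbitrary family of proper lower semicontinuous convex functions on a locally convex space. We derive it directly from the separation theorem, at every point $x$ where $f$ is finite and for every $\varepsilon>0$ other than $f(x)-f^{**}(x)$. The original statement does not exclude this value, but an example in $\ell^2$ shows that the formula can fail there. Our argument also gives a corrected formula valid for all $\varepsilon>0$. It uses no finite-dimensional reduction, no integration theory and no subdifferential calculus rule.

*Keywords:* Lebesgue infinite sum, $\varepsilon$-subdifferential, affine minorants.

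*2020 Mathematics Subject Classification:* 49J52, 46N10, 52A41.

## 1. Introduction

Let $f_i$, $i\in I$, be proper lower semicontinuous (lsc) convex functions on a locally convex space $X$, where $I$ is any non-empty set. To write optimality conditions for the minimization of their Lebesgue sum

$$f:=\sum_{i\in I}f_i^+-\sum_{i\in I}f_i^-,$$

one needs to express $\partial_\varepsilon f(x)$ through the $f_i$. For finite $I$, the Hiriart-Urruty–Phelps rule does this without qualification conditions [5, 6]. Infinite sums have been studied by duality in [7, 8], and series in [11]. More recently, fuzzy rules for infinite sums in Banach spaces were obtained in [3] under uniform lower semicontinuity assumptions.

The main result of Hantoute, Jourani and Vicente-Pérez [2, Theorem 5.1] asserts that, for all $\varepsilon>0$,

$$\partial_\varepsilon f(x)=\operatorname{cl}\Big(\liminf_{K}\ \operatorname{cl}A_K(\varepsilon)\Big)=\operatorname{cl}\Big(\liminf_{K}\ \operatorname{cl}B_K(\varepsilon)\Big).\tag{1}$$

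Here $K$ runs over the finite subsets of $I$. The sets $A_K(\varepsilon)$ and $B_K(\varepsilon)$, defined in Section 4 when $f(x)$ is finite, are unions of sets of the form

$$\sum_{i\in K}\partial_{\varepsilon_i}f_i(x)+\sum_{i\in J}\partial_{\varepsilon_i+\lambda_if_i(x)-f_i^+(x)}(\lambda_if_i)(x),\tag{2}$$

with $J\subset I\setminus K$ countable for $A_K(\varepsilon)$ and finite for $B_K(\varepsilon)$.

The argument in [2] is the only one for (1) that we know. It computes $f^*$, reduces the problem to countable and finite sums in $\mathbb R^n$, and transfers this reduction to $X$ by means of finite-dimensional subspaces and support functions. It then applies three calculus rules: one for integral functions [1, Theorem 6], one for finite sums, and one for positive parts.

We replace these steps by one observation. The function $g_K:=\sum_{i\in K}f_i+\sum_{i\notin K}f_i^+$ is the supremum of a *convex* set of *finite* sums of affine functions. The slopes of those sums that come within $\varepsilon$ of $g_K$ at $x$ already have the form (2), and a single separation shows that they are dense in $\partial_\varepsilon g_K(x)$. Both equalities in (1) then follow together from $g_K\downarrow f$.

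The statement itself needs one correction. Theorem 5.1 below proves (1), with no additional assumption on $X$, $I$ or the $f_i$, whenever $f(x)$ is finite and $0<\varepsilon\neq f(x)-f^{**}(x)$. **At the remaining value of $\varepsilon$, formula (1) is false in general** (Example 5.3). The theorem therefore also gives a variant that holds for every $\varepsilon>0$. No exception is needed if $f$ is lsc at $x$, if only finitely many $f_i(x)$ are negative, or if $X=\mathbb R^n$ (Corollary 5.2).

Several ingredients are known.

- The functions $g_K$ and the identity $f=\inf_K g_K$ come from [2, (15)].
- Lemma 2.1 is the affine case of the $\varepsilon$-subdifferential formula for suprema; see [9, Proposition 3.1] and also [4, Theorem 2]. We prove it directly.
- Adding affine minorants amounts to adding epigraphs of conjugates, a technique applied to infinite sums in [7]. Series are treated as suprema of partial sums in [9, Corollary 4.1].
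- The passage from strict to non-strict inequalities along a segment is standard; see [5, Lemma 1.1] and [2, Lemma 2.1].

Section 2 contains the separation argument. Section 3 passes from $f$ to the functions $g_K$, and Section 4 computes their $\varepsilon$-subdifferentials. Section 5 concludes the proof and examines the exceptional value.

## 2. Notation and preliminary results

Throughout, $X$ is a real locally convex space, and its dual $X^*$ carries a locally convex topology compatible with the pairing $\langle\cdot,\cdot\rangle$. We write $\Gamma_0(X)$ for the proper lsc convex functions on $X$, $\varphi^*$ for the conjugate of $\varphi$, and $\nabla a\in X^*$ for the slope of a continuous affine function $a$. As in [2], $\alpha^\pm:=\max\{\pm\alpha,0\}$, $0\cdot(+\infty)=+\infty$ and $(+\infty)-(+\infty)=+\infty$.

If $\varphi(x)$ is finite and $\varepsilon\in\mathbb R$, then

$$\partial_\varepsilon\varphi(x):=\{x^*\in X^*:\ \varphi(x)-\varepsilon+\langle x^*,y-x\rangle\le\varphi(y)\ \text{ for all }y\in X\}.$$

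This set is closed, increases with $\varepsilon$, and is empty for $\varepsilon<0$.

The family $\mathcal F(I)$ of finite subsets of $I$ is directed by inclusion. The lower limit in (1) is the set-theoretic one used in [2]:

$$\liminf_K D_K:=\bigcup_{K_0\in\mathcal F(I)}\ \bigcap_{K\in\mathcal F(I),\,K\supset K_0}D_K.$$

The proof of Theorem 5.1 takes only two facts for granted (see, e.g., [12]). A point outside a non-empty closed convex set in a locally convex space can be strictly separated from it. Each function in $\Gamma_0(X)$ is the pointwise supremum of its continuous affine minorants.

**Lemma 2.1.** *Let $\mathcal M$ be a convex set of continuous affine functions on $X$ whose pointwise supremum $g$ is finite at $x$. Then, for every $\varepsilon>0$,*

$$\partial_\varepsilon g(x)\subset\operatorname{cl}\{\nabla a:\ a\in\mathcal M,\ g(x)-a(x)<\varepsilon\}.\tag{3}$$

*Proof.* Take $x^*\in\partial_\varepsilon g(x)$ and consider the non-empty convex set

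$$E:=\{(\nabla a,t):\ a\in\mathcal M,\ t\ge g(x)-a(x)\}\subset X^*\times[0,+\infty).$$

We claim that $(x^*,\varepsilon)\in\operatorname{cl}E$. If not, strict separation and rescaling give $u\in X$ and $s\in\mathbb R$ such that

$$\langle z^*-x^*,u\rangle+s(\varepsilon-t)\le-1-\varepsilon\quad\text{for all }(z^*,t)\in E.$$

Letting $t\to+\infty$ shows that $s\ge0$. Add the inequality $\varepsilon-t\le\varepsilon$, divide by $s+1$, and put $y:=x+u/(s+1)$. For $(z^*,t)=(\nabla a,\,g(x)-a(x))$, the result is

$$a(y)\le g(x)-\varepsilon+\langle x^*,y-x\rangle-\frac1{s+1}.$$

Taking the supremum over $a\in\mathcal M$ contradicts $x^*\in\partial_\varepsilon g(x)$. This proves the claim.

Now choose $(z^*,t)\in E$ with $t<\varepsilon$. For $0<\theta\le1$, the point $(1-\theta)(x^*,\varepsilon)+\theta(z^*,t)$ belongs to $\operatorname{cl}E$ and to the open set $U:=X^*\times(-\infty,\varepsilon)$, hence to $\operatorname{cl}(E\cap U)$. Its first component therefore lies in the right-hand side of (3). Let $\theta\downarrow0$. $\square$

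## 3. Infinite sums and their upper approximations

A sum of nonnegative terms means the supremum of its finite partial sums. From now on $f_i\in\Gamma_0(X)$ for $i\in I$, the function $f$ is their Lebesgue sum, and $x$ is a point where $f$ is finite. Thus $\sum_{i\in I}|f_i(x)|<+\infty$.

For $K\in\mathcal F(I)$, put

$$g_K:=\sum_{i\in K}f_i+\sum_{i\in I\setminus K}f_i^+=\sum_{i\in I}f_i^+-\sum_{i\in K}f_i^-,\qquad r_K:=\sum_{i\in I\setminus K}f_i^-(x).$$

Each $f_i^-$ is real-valued, so the second expression for $g_K$ shows that $g_K\downarrow f$ pointwise on $X$. In particular, $r_K=g_K(x)-f(x)\downarrow0$.

**Lemma 3.1.** *For every $\alpha\ge0$ and $K_0\in\mathcal F(I)$,*

$$\partial_\alpha f(x)=\bigcap_{K\in\mathcal F(I),\,K\supset K_0}\partial_{\alpha+r_K}g_K(x).$$

*Proof.* The relation $x^*\in\partial_{\alpha+r_K}g_K(x)$ means that $f(x)-\alpha+\langle x^*,\cdot-x\rangle\le g_K$, and $f=\inf_{K\supset K_0}g_K$. $\square$

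## 4. Reduction to finite sums of affine functions

We first define the sets in (1). Let $K\in\mathcal F(I)$, let $J\subset I\setminus K$ be countable (possibly finite or empty), and let $\eta\ge0$. Denote by $S(K,J,\eta)$ the union of the sets (2) over all choices of

$$\lambda_i\in[0,1]\ \ (i\in J),\qquad\varepsilon_i\ge0\ \ (i\in K\cup J),\qquad\sum_{i\in K\cup J}\varepsilon_i\le\eta.$$

With $\tau(K,J):=\sum_{i\in I\setminus(K\cup J)}f_i^+(x)$, set

$$A_K(\varepsilon):=\bigcup_{\substack{J\subset I\setminus K\text{ countable}\\ \tau(K,J)=0}}S(K,J,\varepsilon),\qquad B_K(\varepsilon):=\bigcup_{0<\delta\le\varepsilon}\ \bigcup_{\substack{J\subset I\setminus K\text{ finite}\\ \tau(K,J)\le\delta}}S(K,J,\varepsilon-\delta).$$

In [2], these two conditions on $J$ are written $J\in\mathfrak C_x(I\setminus K)$ and $J\in\mathcal F_{x,\delta}(I\setminus K)$. They are defined there only when $f(x)$ is finite. At other points all members of (1) are to be read as empty, and there is nothing to prove.

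A countable sum of subsets of $X^*$ consists of the sums of its summable selections. Either the weak or the strong summability of [2] may be used. We need only that finitely supported families are summable, and that $x^*=\sum_ix_i^*$ implies $\langle x^*,v\rangle=\sum_i\langle x_i^*,v\rangle$ for all $v\in X$. Empty sums are zero.

**Proposition 4.1.** *For every $K\in\mathcal F(I)$ and $\varepsilon>0$,*

$$\partial_\varepsilon g_K(x)=\operatorname{cl}A_K(\varepsilon)=\operatorname{cl}B_K(\varepsilon).$$

*Proof.* Put $h_i:=f_i$ and $\lambda_i:=1$ for $i\in K$, and $h_i:=f_i^+$ for $i\notin K$. Then $g_K=\sum_{i\in I}h_i$, and $x_i^*$ belongs to the $i$-th summand of (2) exactly when

$$h_i(x)-\varepsilon_i+\langle x_i^*,y-x\rangle\le\lambda_if_i(y)\quad\text{for all }y\in X.\tag{4}$$

Let $x^*=\sum_{i\in K\cup J}x_i^*$ belong to $A_K(\varepsilon)$ or to $B_K(\varepsilon)$. In both cases, $\tau(K,J)+\sum_{i\in K\cup J}\varepsilon_i\le\varepsilon$. If $g_K(y)<+\infty$, then every $f_i(y)$ is finite and $\lambda_if_i(y)\le h_i(y)$. Summing (4) over $K\cup J$ gives

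$$g_K(x)-\varepsilon+\langle x^*,y-x\rangle\le g_K(y).$$

Hence the closed set $\partial_\varepsilon g_K(x)$ contains $\operatorname{cl}A_K(\varepsilon)$ and $\operatorname{cl}B_K(\varepsilon)$.

For the converse, let $\mathcal M_i$ be the set of continuous affine minorants of $f_i$, and put

$$\mathcal N_i:=\mathcal M_i\quad(i\in K),\qquad\mathcal N_i:=\operatorname{co}(\mathcal M_i\cup\{0\})=[0,1]\,\mathcal M_i\quad(i\notin K).$$

Each $\mathcal N_i$ is convex and has pointwise supremum $h_i$. Let $\mathcal M$ be the convex set of all sums $\sum_{i\in I}b_i$ with $b_i\in\mathcal N_i$ and only finitely many $b_i\neq0$. The terms are chosen independently, so

$$\sup\mathcal M=\sup_{J\in\mathcal F(I\setminus K)}\ \sum_{i\in K\cup J}h_i=g_K.$$

By Lemma 2.1, it suffices to show that $\nabla a\in A_K(\varepsilon)\cap B_K(\varepsilon)$ whenever $a=\sum_ib_i\in\mathcal M$ satisfies $g_K(x)-a(x)<\varepsilon$.

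Write $b_i=\lambda_ia_i$ with $a_i\in\mathcal M_i$ and $\lambda_i\in[0,1]$, where $\lambda_i=1$ on $K$ and $\lambda_i=0$ outside $K\cup J$, for some finite $J\subset I\setminus K$. For every $i\in I$, set

$$x_i^*:=\nabla b_i,\qquad\varepsilon_i:=h_i(x)-b_i(x)\ge0.$$

Then (4) holds for every $i$, because it reads $\lambda_ia_i\le\lambda_if_i$. Moreover,

$$\sum_{i\in K\cup J}\varepsilon_i+\tau(K,J)=\sum_{i\in I}\varepsilon_i=g_K(x)-a(x)<\varepsilon.$$

Taking $\delta:=\varepsilon-\sum_{i\in K\cup J}\varepsilon_i>\tau(K,J)$ shows that $\nabla a\in B_K(\varepsilon)$. Replacing $J$ by the countable set $J\cup\{i\notin K:f_i(x)>0\}$ makes $\tau$ vanish and adds only zero vectors $x_i^*$. So $\nabla a\in A_K(\varepsilon)$ as well. $\square$

For finite $I$ and $K=I$, the proposition is the Hiriart-Urruty–Phelps rule, which has thus been proved along the way.

## 5. Subdifferential of the Lebesgue sum

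Define

$$\gamma:=\inf\{\alpha\ge0:\ \partial_\alpha f(x)\ne\emptyset\}\in[0,+\infty].$$

Since $x^*\in\partial_\alpha f(x)$ means $f(x)+f^*(x^*)-\langle x^*,x\rangle\le\alpha$, we have $\gamma=f(x)-f^{**}(x)$.

**Theorem 5.1.** *Let $f$ be the Lebesgue sum of $f_i\in\Gamma_0(X)$, $i\in I$. Let $f(x)$ be finite and let $\varepsilon>0$.*

*(i) If $\varepsilon\neq\gamma$, then*

$$\partial_\varepsilon f(x)=\operatorname{cl}\Big(\liminf_{K}\ \operatorname{cl}A_K(\varepsilon)\Big)=\operatorname{cl}\Big(\liminf_{K}\ \operatorname{cl}B_K(\varepsilon)\Big).$$

*If $\varepsilon=\gamma$, the last two sets are still equal and are contained in the first.*

*(ii) In all cases,*

$$\partial_\varepsilon f(x)=\bigcap_{K\in\mathcal F(I)}\operatorname{cl}A_K(\varepsilon+r_K)=\bigcap_{K\in\mathcal F(I)}\operatorname{cl}B_K(\varepsilon+r_K).$$

*Proof.* Assertion (ii) follows from Lemma 3.1, with $K_0=\emptyset$, and Proposition 4.1.

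By the same proposition, both lower limits in (i) equal

$$L_\varepsilon:=\liminf_K\partial_\varepsilon g_K(x).$$

Lemma 3.1 gives

$$\bigcup_{0\le\alpha<\varepsilon}\partial_\alpha f(x)\ \subset\ L_\varepsilon\ \subset\ \partial_\varepsilon f(x).\tag{5}$$

Indeed, the first inclusion holds because $\alpha+r_K\le\varepsilon$ for all large $K$, and the second because $r_K\ge0$. Hence $\operatorname{cl}L_\varepsilon\subset\partial_\varepsilon f(x)$, and both sets are empty if $\varepsilon<\gamma$.

If $\varepsilon>\gamma$, choose $\alpha\in[0,\varepsilon)$ and $z^*\in\partial_\alpha f(x)$. For $x^*\in\partial_\varepsilon f(x)$ and $0<\theta\le1$,

$$(1-\theta)x^*+\theta z^*\in\partial_{(1-\theta)\varepsilon+\theta\alpha}f(x)\subset L_\varepsilon.$$

Letting $\theta\downarrow0$ yields $x^*\in\operatorname{cl}L_\varepsilon$. $\square$

The rest of the paper concerns only the value $\varepsilon=\gamma$.

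**Corollary 5.2.** *In the setting of Theorem 5.1, formula (1) holds for every $\varepsilon>0$ under any one of the following conditions:*

*(a) $f$ is lsc at $x$;*

*(b) $f_i(x)<0$ for only finitely many $i$;*

*(c) $X=\mathbb R^n$.*

*Proof.* The function $f$ is convex, being the decreasing limit of the convex functions $g_K$.

(a) A convex function agrees with its biconjugate at every point where it is finite and lsc [12, Theorem 2.3.4]. So $\gamma=0$.

(b) Here $r_K=0$ for all large $K$, and Lemma 3.1 gives $\partial_\varepsilon f(x)=L_\varepsilon$.

(c) It suffices to show that $\gamma<+\infty$ implies $\gamma=0$. If $\gamma<+\infty$, then $f$ has an affine minorant and is therefore proper. Take $z$ in the relative interior of its domain and put $x_t:=x+t(z-x)$. For a proper convex function on $\mathbb R^n$ and such a point $z$, one has $f^{**}(x)=\lim_{t\downarrow0}f(x_t)$ [10, Theorems 7.5 and 12.2].

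Since $f$ is finite on $[x,z]$, the numbers $c_i:=2|f_i(x_{1/2})|+|f_i(z)|$ are summable. For $0\le t\le1/2$, convexity gives

$$f_i(x_t)\ge(2-2t)f_i(x_{1/2})-(1-2t)f_i(z)\ge-c_i.$$

Fix $K\in\mathcal F(I)$. Using this bound for $i\notin K$ and lower semicontinuity for $i\in K$, we get

$$f^{**}(x)\ge\sum_{i\in K}f_i(x)-\sum_{i\notin K}c_i.$$

The right-hand side tends to $f(x)$ along $\mathcal F(I)$, so $\gamma=0$. $\square$

In general the exception cannot be removed, even when $X$ is a Hilbert space, $I$ is countable, and $f$ is proper and bounded below.

**Example 5.3.** Let $X=\ell^2$, with unit vectors $e_1,e_2,\dots$, and let $I=\{0,1,2,\dots\}$. Let $f_0$ be the indicator function of the closed convex set

$$C:=\{y\in\ell^2:\ y_1+\dots+y_n\ge-2\ \text{ for all }n\ge1\},$$

and let $f_i(y):=y_i$ for $i\ge1$. Take $x:=(-2^{-i})_{i\ge1}$ and $\varepsilon:=1$. We show that $\partial_1f(x)=\{0\}$, while the other two members of (1) are empty.

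If $y\in C$ and $\sum_iy_i^+<+\infty$, then $\sum_iy_i^-\le2+\sum_iy_i^+<+\infty$. Hence $f(y)=\sum_iy_i\ge-2$ on $C\cap\ell^1$, and $f=+\infty$ elsewhere. As $f(x)=-1$, it follows that $0\in\partial_1f(x)$.

Conversely, let $x^*\in\partial_1f(x)$. For $j,N\ge1$ and $t=\pm1$, put

$$v_N:=te_j-\frac{1+t}{N}\sum_{i=j+1}^{j+N}e_i.$$

The partial sums of the coordinates of $v_N$ are at least $-1$, and their total is $-1$. So $x+v_N\in C$ and $f(x+v_N)=-2$, which gives $\langle x^*,v_N\rangle\le0$. Since $v_N\to te_j$ in $\ell^2$, we obtain $\pm\langle x^*,e_j\rangle\le0$ for all $j$. Thus $\partial_1f(x)=\{0\}$, and $L_1\subset\{0\}$ by (5).

Finally, every finite $K$ containing $1$ satisfies

$$g_K(-2e_1)=-2<-1-\sum_{i\in K\setminus\{0\}}2^{-i}=g_K(x)-1,$$

so $0\notin\partial_1g_K(x)$. Therefore $L_1=\emptyset$, as required.

**Remark 5.4.** The example also contradicts the reduction theorem [2, Theorem 4.3], because the sets whose lower limits are taken there are contained in $\partial_\varepsilon g_K(x)$. In the proof of that theorem, a finite set $K_0$ is chosen after a direction and a tolerance have been fixed, and is then used as though it were independent of them. In the first inclusion of (5), the margin $\varepsilon-\alpha>0$ is what provides a single $K_0$.
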